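\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uW}{\underline{W}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Combining local and global $H_\infty$ designs through a linear form of the Isaacs inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L^2$ disturbance attenuation by state feedback for $C^2$ systems that are affine in the disturbance, need not be affine in the control, and have a stabilizable linearization. Let $\gamma^*$ be the infimum of the gains for which the strict Hamilton--Jacobi--Isaacs inequality has a continuous, proper, positive definite viscosity solution with locally bounded controls. That inequality is not convex. We prove that $\gamma^*$ is nevertheless the exact feasibility threshold of a convex design: the usual linear matrix inequality for the linearization, followed by one pointwise matrix inequality that is linear in a smooth scalar function. Each solution gives an explicit hybrid feedback law which is globally stabilizing, has the prescribed gain, and switches finitely often in bounded time. Moreover, any $C^1$ local controller whose linearized loop is stable with gain $\gamma_\ell$ can be kept near the origin, with any global gain larger than $\max\{\gamma^*,\gamma_\ell\}$. Two examples show that a plain hysteresis between a local and a global controller can lose an arbitrarily large factor, and that continuous static feedback may not suffice.
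\end{abstract}

\section{Introduction}

Near an equilibrium, linear methods give controllers with good performance. Far from it, one relies on nonlinear designs such as backstepping, which need a special structure. Stein Shiromoto, Andrieu and Prieur \cite{SAP,SAP2} treat systems in which this structure is broken by terms that depend on the input. They use backstepping only to reach the basin of a local controller, and join the two laws by a hysteresis, as in \cite{Prieur}.

Their work leads to two questions. First, can the local controller be kept without paying for it globally? A disturbance can drive the state across the hysteresis again and again, and Section \ref{sec:ill} shows that the resulting $L^2$ gain can be arbitrarily larger than the gains of the two controllers. Second, how should the global part be designed when no structure is left? The classical answer is to solve the Hamilton--Jacobi--Isaacs inequality \cite{vdS,Soravia}. But this inequality is not convex, its solutions may have to be nonsmooth, and the feedback they suggest may be discontinuous.

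One construction answers both questions, for $C^2$ systems that are affine in the disturbance and have a stabilizable linearization. We define the storage function implicitly, through a function $\psi$ of the state, the input and one more scalar variable. The minimization over the input is then replaced by a Laplacian in the input. The resulting inequality is linear in $\psi$, and the local controller enters through two linear side conditions. The problem is feasible above $\max\{\gamma^*,\gamma_\ell\}$ and infeasible below it. Here $\gamma_\ell$ is the gain of the linearized local loop, and $\gamma^*$ is the threshold for continuous, proper solutions of the strict Isaacs inequality (Definition \ref{def:isaacs}). The convex problem is infinite dimensional, and we make no claim about its numerical cost.

We know of no earlier convex condition that attains this threshold for general nonlinear systems. The state-dependent matrix inequalities of Lu and Doyle \cite{LuDoyle} must be completed by an integrability condition. Robust contraction metrics \cite{MS} give a convex sufficient condition, which enforces a stronger, incremental property. Densities \cite{Rantzer} make almost global stabilization convex. The logarithmic transformation used in \cite{LHB} linearizes stochastic control-affine problems in which the noise matches the control cost. On the side of uniting, \cite{AP} combines two control Lyapunov functions under a compatibility condition, and \cite{Efimov} studies stability properties of the switched loop under disturbances. The designs of \cite{EPK,BSA} match an optimal linear controller at the origin, but their global cost is produced by the design and is not prescribed.

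Several ingredients come from elsewhere. A coupling term that has a favourable sign at the best input appears in the Lyapunov--Metzler inequalities \cite{GC}. Randomizing the input makes discrete-time reachability without disturbances convex in \cite{Wu}, and exponential weights turn finite games into linear programs in \cite{Schewe}. We also use implicit Lyapunov functions \cite{Korobov}, inf-convolution and gluing along level sets \cite{CLSS,Rifford}, switching to the smallest of a family of Lyapunov functions \cite{MST}, and barriers of the kind found in Hopf's maximum principle.

Section \ref{sec:problem} sets out the problem, the assumptions and the controllers. Section \ref{sec:main} states the results, and Section \ref{sec:ill} gives two examples. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}

The plant is
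\begin{equation}\label{eq:sys}
\dot x=f(x,u)+g(x,u)d,\qquad z=h(x,u),
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, disturbance $d\in\R^{n_d}$ and penalized output $z$. Throughout, $f$, $g$ and $h$ are $C^2$, $f(0,0)=0$ and $h(0,0)=0$. No triangular form or growth condition is imposed, so the systems of \cite{SAP} are covered when their data are $C^2$. The linearization at the origin is written
\[
\dot x=Ax+Bu+Ed,\qquad z=C_zx+D_zu .
\]
For $\gamma>0$ and $p\in\R^n$ let
\begin{align*}
H_\gamma(x,u,p)&=\max_d\big[p\cdot(f+gd)+|h|^2-\gamma^2|d|^2\big]\\
&=p\cdot f(x,u)+|h(x,u)|^2+\frac{|g(x,u)^\top p|^2}{4\gamma^2}.
\end{align*}
The second expression shows that, for $1\le\lambda\le\gamma^2/\gamma_0^2$,
\begin{equation}\label{eq:scale}
H_\gamma(x,u,\lambda p)\le\lambda H_{\gamma_0}(x,u,p)-(\lambda-1)|h(x,u)|^2 .
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Local controller]\label{as:local}
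A $C^1$ function $\varphi_\ell:\R^n\to\R^m$ is given such that $\varphi_\ell(0)=0$ and $A_K=A+BK$ is Hurwitz, where $K=\partial_x\varphi_\ell(0)$.
\end{assumption}

Let $C_K=C_z+D_zK$, and let $\gamma_\ell$ be the $H_\infty$ norm of $C_K(sI-A_K)^{-1}E$. By the strict bounded real lemma \cite{ZDG}, $A_K$ is Hurwitz and $\gamma_\ell<\gamma$ if and only if some $P\succ0$ satisfies
\begin{equation}\label{eq:brl}
A_K^\top P+PA_K+C_K^\top C_K+\gamma^{-2}PEE^\top P\prec0 .
\end{equation}
Given such a $P$, put $V_\ell(x)=x^\top Px$. We call $v>0$ \emph{admissible} if, for some $c>0$,
\begin{equation}\label{eq:adm}
H_\gamma(x,\varphi_\ell(x),2Px)\le-c|x|^2\quad\text{whenever }V_\ell(x)\le v .
\end{equation}
By Taylor's formula, every small $v$ is admissible.

The global assumption uses the viscosity subdifferential $D^-V(x)$. This is the set of $p$ such that $V(x')\ge V(x)+p\cdot(x'-x)-o(|x'-x|)$ as $x'\to x$.

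\begin{dfn}\label{def:isaacs}
An \emph{Isaacs solution at level $\gamma$} is a continuous, proper, positive definite function $V:\R^n\to\R$ with the following property. For each compact set there is $c>0$ such that, for all $x$ in this set and all $p\in D^-V(x)$, some $u$ with $|u|\le1/c$ satisfies
\begin{equation}\label{eq:hji}
H_\gamma(x,u,p)\le-c\,(|x|^2+|u|^2).
\end{equation}
We denote by $\gamma^*$ the infimum of the levels at which a solution exists.
\end{dfn}

\begin{assumption}[Global attenuation]\label{as:global}
$\gamma^*<\infty$.
\end{assumption}

No relation between Assumptions \ref{as:local} and \ref{as:global} is required. If $z=(x,u)$, then \eqref{eq:scale} shows that replacing the right side of \eqref{eq:hji} by $0$ does not change $\gamma^*$.

\begin{note}
A classical argument (compare \cite{Soravia}) makes $\gamma^*$ a lower bound for controllers with a continuous strict storage function. Consider a controller with any internal state $\xi$, whose loop has solutions of positive duration when $d$ is a continuous function of $(x,u)$. Suppose that each compact set of states has a $c>0$ such that, on this set, $|u|\le1/c$ and
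\[
S(x,\xi)+\int_0^t\big(|z|^2-\gamma^2|d|^2+c|x|^2+c|u|^2\big)
\]
is nonincreasing. If $V=\min_\xi S(\cdot,\xi)$ is continuous, proper and positive definite, then it is an Isaacs solution. Indeed, if \eqref{eq:hji} failed at $(x,p)$, the disturbance $d=g^\top p/(2\gamma^2)$, applied from $x$ and a minimizing $\xi$, would increase the displayed quantity for small $t$. We claim nothing about controllers that have no such storage function.
\end{note}

\subsection{Class of controllers}

A \emph{hybrid feedback law} $\K$ has a set $Q$ of modes. Each mode $q$ comes with closed sets $C_q$ and $D_q$ covering $\R^n$, a continuous feedback $\varphi_q$, and a map $G_q:D_q\rightrightarrows Q$ with nonempty values. The closed loop is
\[
\begin{cases}
\dot x=f(x,\varphi_q(x))+g(x,\varphi_q(x))d,\quad\dot q=0,&x\in C_q,\\
x^+=x,\quad q^+\in G_q(x),&x\in D_q,
\end{cases}
\]
with solutions on hybrid time domains \cite{GST}. Since $x$ does not jump, we write $x(t)$. In contrast with \cite{SAP}, $Q$ need not be countable: apart from the local mode, our modes are input values held in memory.

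\begin{dfn}\label{def:gain}
The law $\K$ \emph{achieves the gain $\gamma$} if there is a locally bounded function $\beta$, with $\beta(0)=0$, such that the following hold for all initial states and modes.
\begin{enumerate}
\item For $d\in L^2_{\rm loc}$, every maximal solution exists for all $t\ge0$, jumps finitely often in bounded time, and satisfies
\[
\int_0^t|z|^2\le\gamma^2\int_0^t|d|^2+\beta(x(0)).
\]
\item If $d\in L^2$, then $x(t)\to0$. If $d=0$, the origin is Lyapunov stable.
\end{enumerate}
It \emph{extends $\varphi_\ell$} if, on some neighbourhood of the origin, flows occur only with $u=\varphi_\ell(x)$.
\end{dfn}

\section{Main result}\label{sec:main}

When the state leaves the domain of the local controller, the storage function must not jump upwards. The first result provides a global storage function that lies below the local one.

\begin{prop}\label{prop:below}
Let Assumption \ref{as:local} hold, let $P\succ0$ satisfy \eqref{eq:brl}, and let $V$ be an Isaacs solution at a level $\gamma_0<\gamma$. Then there is a continuous proper function $\hat V$, with $0\le\hat V\le(\gamma/\gamma_0)^2V$, such that:
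\begin{enumerate}
\item[(a)] $\hat V\le\vartheta V_\ell$ near the origin, for some $\vartheta<1$;
\item[(b)] for each $x\ne0$ there are $u\in\R^m$ and a $C^\infty$ function $\phi$ with $\phi\ge\hat V$ near $x$, $\phi(x)=\hat V(x)$ and $H_\gamma(x,u,\nabla\phi(x))<0$.
\end{enumerate}
\end{prop}

We now describe the convex problem. For a smooth function $\psi(x,y,u)$, with $y\in\R$, define symmetric matrices of size $1+n_d$ by
\[
\cM\psi=\begin{pmatrix}
\partial_x\psi\cdot f-|h|^2\,\partial_y\psi&\frac12(g^\top\partial_x\psi)^\top\\[2pt]
\frac12g^\top\partial_x\psi&\gamma^2\,\partial_y\psi\,I
\end{pmatrix},\qquad
\cL\psi=\cM\psi+(\Delta_u\psi)J-\psi I,
\]
where $J=\mathrm{diag}(1,0,\dots,0)$ and $\Delta_u$ is the Laplacian in $u$. Fix thresholds $0<\tilde v<v$ and let $X=\{x:V_\ell(x)\ge\tilde v\}$.

\begin{dfn}\label{def:cert}
A \emph{certificate} is a nonnegative $C^\infty$ function $\psi$ on $\R^n\times\R\times\R^m$ such that:
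\begin{enumerate}
\item[(C1)] $\cL\psi\succeq0$ on $X\times\R\times\R^m$;
\item[(C2)] $\psi=0$ for $y\le\tilde v$, and $\psi(x,v,0)>1$ when $V_\ell(x)=v$;
\item[(C3)] $\psi(\cdot,y,\cdot)$ has compact support for each $y$, and $\psi(x,\cdot,u)\not\equiv0$ for each $(x,u)\in X\times\R^m$.
\end{enumerate}
\end{dfn}

The operator $\cL$ is linear and contains no unknown feedback or multiplier. The certificates form a convex set, which is also closed under addition.

A certificate defines a controller as follows; Section \ref{sec:suff} shows that all these objects are well defined. For $(x,u)\in X\times\R^m$, let $W(x,u)$ be the solution $y$ of $\psi(x,y,u)=1$. Let $\uW(x)=\min_uW(x,u)$, let $\cA(x)$ be the set of minimizers, and put
\begin{align*}
\omega(x,u)&=1/\partial_y\psi(x,W(x,u),u),\\
\Gamma(x,u)&=\max\big\{H_\gamma(x,u,\partial_xW(x,u))+\tfrac12\omega(x,u),\ W(x,u)-2\uW(x)\big\}.
\end{align*}
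The law $\K_\psi$ has modes $Q=\{\ell\}\cup\R^m$.
\begin{itemize}
\item Mode $\ell$ applies $\varphi_\ell$, with $C_\ell=\{V_\ell\le v\}$, $D_\ell=\{V_\ell\ge v\}$ and $G_\ell=\cA$.
\item Mode $q\in\R^m$ applies the constant input $u=q$, with
\begin{align*}
C_q&=\{x\in X:\Gamma(x,q)\le0\},\\
D_q&=\{V_\ell\le\tilde v\}\cup\{x\in X:\Gamma(x,q)\ge0\}.
\end{align*}
The set $G_q(x)$ is $\{\ell\}$ on the first part of $D_q$, is $\cA(x)$ on the second part, and is their union where the parts meet.
\end{itemize}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:local} hold, let $\gamma>\gamma_\ell$, and let $P\succ0$ be any solution of \eqref{eq:brl}.
\begin{enumerate}
\item[(i)] If $v$ is admissible and $\psi$ is a certificate, then $\K_\psi$ achieves the gain $\gamma$ and extends $\varphi_\ell$. Moreover, there is an Isaacs solution at level $\gamma$, so that $\gamma\ge\gamma^*$.
\item[(ii)] If Assumption \ref{as:global} holds and $\gamma>\gamma^*$, there are $v_0>0$ and $\varepsilon_0\in(0,1)$ such that a certificate exists whenever $0<v\le v_0$ and $0<\tilde v\le\varepsilon_0v$.
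\end{enumerate}
\end{thm}

Thus every gain above $\max\{\gamma^*,\gamma_\ell\}$ is achieved by a hybrid law that extends $\varphi_\ell$. The local controller is kept exactly, whereas only the performance of the global design is kept. If the local controller may be chosen, the term $\gamma_\ell$ disappears.

\begin{cor}\label{cor:opt}
Let $(A,B)$ be stabilizable.
\begin{enumerate}
\item If $\gamma>\gamma^*$, then \eqref{eq:brl} has a solution $(K,P)$ with $P\succ0$. For every such solution, a certificate exists as soon as $v$ and $\tilde v/v$ are small enough.
\item If $\gamma<\gamma^*$, there is no certificate for any such $(K,P)$, any $v$ admissible for $\varphi_\ell(x)=Kx$, and any $\tilde v$.
\end{enumerate}
\end{cor}

By a Schur complement, \eqref{eq:brl} is a linear matrix inequality in $(P^{-1},KP^{-1})$. So $\gamma^*$ is the threshold of two convex problems solved one after the other, and the choice made in the first never has to be revised.

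The proof runs as follows. For Proposition \ref{prop:below}, we translate the global design along the saddle trajectories of the linearized game, and control the nonlinear error by a logarithmic penalty. For item (i), the Laplacian has a favourable sign at the inputs that minimize $W$. For item (ii), we add up compactly supported functions, each of which violates (C1) only where a later one can compensate.

\section{Illustration}\label{sec:ill}

Consider first
\[
\dot x=-x+x^3+u+d,\qquad z=(x,u).
\]
The controller $\varphi_\ell=0$ has $\gamma_\ell=1$ and basin $(-1,1)$. Let $w=x+x^3$, $\varphi_g=-kw$ and $V'=2kw$, with $V(0)=0$. Then
\[
H_\gamma(x,\varphi_g,V')\le\big(2k+1-(1-\gamma^{-2})k^2\big)w^2 .
\]
Hence $\varphi_g$ achieves any given gain $\gamma>1$ when $k$ is large, and $\gamma^*\le1$.

Join the two controllers by a hysteresis as in \cite{SAP}, switching to $\varphi_g$ at $|x|=r$ and back at $|x|=\tilde r$, where $0<\tilde r<r<1$. In the local mode, $d=2x-x^3$ gives $\dot x=x$. It moves the state from $\tilde r$ to $r$ with $\int d^2\le2(r^2-\tilde r^2)$. In the global mode with $d=0$, the state returns to $\tilde r$ with $|\dot x|\le(k+1)w$, so that
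\[
\int u^2\ge\frac{k^2}{2(k+1)}(r^2-\tilde r^2).
\]
Repeating this cycle shows that the gain is at least $k/(2\sqrt{k+1})$, whatever the thresholds. This bound tends to infinity with $k$, although the gains of both controllers stay bounded. Theorem \ref{thm:main} extends $\varphi_\ell$ with any gain larger than $1$.

The second example shows that continuous static feedback could not replace the hybrid law in Theorem \ref{thm:main}. Let
\[
\dot x=x(x^2+u^2-1)(2-u)+d,\qquad z=(x,u).
\]
Take $V=3x^2$, with $u=0$ for $|x|\le\frac12$ and $u=3$ otherwise. In both regions $H_\gamma\le(9\gamma^{-2}-8)x^2$ and $u^2\le36x^2$, so $\gamma^*\le3/\sqrt8$. The controller $\varphi_\ell=0$ has $\gamma_\ell=\frac12$, and the theorem applies for all $\gamma>3/\sqrt8$.

Suppose that a continuous static feedback $\varphi$ achieved a finite gain. Convergence with finite output energy forces $\varphi(0)=0$. Convergence from every state forces the graph of $\varphi$ over $x>0$ to lie in
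\[
\{x^2+u^2<1\}\cup\{u>2\}.
\]
These open sets are disjoint. The graph is connected, starts in the disc and is unbounded, which is impossible.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:below}}

We first work on a ball.

\begin{lem}\label{lem:ball}
In the setting of Proposition \ref{prop:below}, let $1<\lambda<\gamma^2/\gamma_0^2$, $\rho>0$ and $\eta>0$. There is a continuous function $U$ on $\R^n$ that has property (a), has property (b) for $0<|x|\le\rho$, and satisfies
\[
\max\{0,\lambda V-\eta\}\le U\le\lambda V\quad\text{for }|x|\le\rho .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a margin.} Write $w=(x,u,d)$, $F(w)=f+gd$ and
\[
L(w)=|h|^2+c(|x|^2+|u|^2)-\gamma^2|d|^2 .
\]
Let $F_0$ be the linear part of $F$ and $L_0$ the quadratic part of $L$. Multiply \eqref{eq:hji}, taken at level $\gamma_0$, by $\lambda$. Since $\lambda>1$ and $\lambda\gamma_0^2<\gamma^2$, the following holds for $c>0$ small enough. If $|\bar x|\le\rho+1$ and $\bar p\in D^-(\lambda V)(\bar x)$, there is $\bar u$ in a fixed compact set such that
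\begin{equation}\label{eq:margin}
\bar p\cdot F(\bar w)+L(\bar w)\le-2c|\bar w|^2\quad\text{for all }\bar d,\text{ where }\bar w=(\bar x,\bar u,\bar d).
\end{equation}
By \eqref{eq:brl}, we may decrease $c$ so that also
\begin{equation}\label{eq:Pc}
2x^\top PF_0(w)+L_0(w)<0\quad\text{for all }w=(x,Kx,d)\ne0 .
\end{equation}

\emph{Step 2: the linearized game.} Write $L_0=|\tilde Cx+\tilde Du|^2-\gamma^2|d|^2$. The matrix $(\tilde C\ \ \tilde D)$ is injective because $c>0$. Hence $\tilde D$ is injective and $(A,B,\tilde C,\tilde D)$ has no invariant zeros. By \eqref{eq:Pc}, $K$ is a stabilizing feedback with $H_\infty$ norm less than $\gamma$ for this output.

Under these conditions, the state-feedback $H_\infty$ theorem \cite[Chapter 3]{Stoorvogel} gives a stabilizing solution $\Pi\succeq0$ of the game Riccati equation. Explicitly, with
\[
K_*=-(\tilde D^\top\tilde D)^{-1}(B^\top\Pi+\tilde D^\top\tilde C),\qquad\Lambda=\gamma^{-2}E^\top\Pi,
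\]
the matrix $A_*=A+BK_*+E\Lambda$ is Hurwitz and
\[
N_0(w):=2x^\top\Pi F_0(w)+L_0(w)=|\tilde D(u-K_*x)|^2-\gamma^2|d-\Lambda x|^2 .
\]
For $e\in\R^n$ put $Te=(e,K_*e,\Lambda e)$. Then
\begin{equation}\label{eq:inv}
N_0(w+Te)=N_0(w),\qquad F_0(Te)=A_*e .
\end{equation}

We claim that $\Pi\prec P$. Fix $x_0\ne0$ and let $e(t)=\exp(A_*t)x_0$. Let $w(t)$ be the trajectory of the linearization from $x_0$ with $u=Kx$ and $d=\Lambda e$. Then $\bar w=w-Te$ is a trajectory of the linearization with zero initial state and zero disturbance. Both decay exponentially, so \eqref{eq:inv} gives
\[
\int_0^\infty L_0(w)-x_0^\top\Pi x_0=\int_0^\infty N_0(w)=\int_0^\infty N_0(\bar w)=\int_0^\infty L_0(\bar w)\ge0 .
\]
By \eqref{eq:Pc}, $\int_0^\infty L_0(w)<x_0^\top Px_0$, and the claim follows.

Choose $\Xi\succeq I$ with $A_*^\top\Xi+\Xi A_*\preceq-I$, and then $\mu>0$ with $\Pi+\mu\Xi\prec P$.

\emph{Step 3: definition of $U$.} For positive parameters $\kappa$ and $a$, let
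\[
\Theta(t)=\mu t+\kappa\log(1+t^2/a^2).
\]
For $t\ge0$ we have
\begin{equation}\label{eq:Theta}
\Theta'(t)\ge\mu,\qquad t\,\Theta'(t)\le\mu t+2\kappa .
\end{equation}
Define the continuous function
\begin{equation}\label{eq:U}
U(x)=x^\top\Pi x+\min_{|\bar x|\le\rho+1}\Big[\lambda V(\bar x)-\bar x^\top\Pi\bar x+\Theta\big((x-\bar x)^\top\Xi(x-\bar x)\big)\Big].
\end{equation}
Taking $\bar x=0$ gives $U(x)\le x^\top(\Pi+\mu\Xi)x+O(|x|^4)$, which proves (a).

From now on $|x|\le\rho$. Taking $\bar x=x$ gives $U(x)\le\lambda V(x)$. Let $\bar x$ be a minimizer and put $e=x-\bar x$. Then $\Theta(e^\top\Xi e)$ is bounded independently of $x$ and $a$. Hence, for fixed $\kappa$, we have $e\to0$ uniformly as $a\to0$. By uniform continuity, $U\to\lambda V$ uniformly on the ball. We take $a$ so small that $|e|<1$.

Put $\tau=\Theta'(e^\top\Xi e)$. The minimizer is interior, so
\[
\bar p:=2\Pi\bar x+2\tau\Xi e\in D^-(\lambda V)(\bar x).
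\]
Freezing $\bar x$ in \eqref{eq:U} gives a smooth function $\phi\ge U$ with $\phi(x)=U(x)$ and
\[
p:=\nabla\phi(x)=2\Pi x+2\tau\Xi e .
\]

\emph{Step 4: the dissipation inequality.} Take $\bar u$ from \eqref{eq:margin} and put $u=\bar u+K_*e$. Given $d$, put $\bar d=d-\Lambda e$, so that $w=\bar w+Te$. With $N(w)=2x^\top\Pi F(w)+L(w)$, we have
\begin{equation}\label{eq:split}
\begin{aligned}
p\cdot F(w)+L(w)={}&\bar p\cdot F(\bar w)+L(\bar w)\\
&+N(w)-N(\bar w)+2\tau e^\top\Xi\big(F(w)-F(\bar w)\big).
\end{aligned}
\end{equation}
The data are $C^2$ and $F$ is affine in $d$. So, for $(x,u)$ in a compact set and for all $d$, the derivative of $F-F_0$ is $O(|w|)$ and the derivative of $N-N_0$ is $O(|w|^2)$. With \eqref{eq:inv}, this gives
\begin{align*}
F(w)-F(\bar w)&=A_*e+O\big(|e|(|\bar w|+|e|)\big),\\
N(w)-N(\bar w)&=O\big(|e|(|\bar w|^2+|e|^2)\big).
\end{align*}
Hence there is $M>0$, independent of $\kappa$, $a$, $x$ and $d$, such that \eqref{eq:split} is at most
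\[
-2c|\bar w|^2+M|e|(|\bar w|^2+|e|^2)+\tau|e|^2\big(-1+M|\bar w|+M|e|\big).
\]
Since $M|\bar w|\le\frac14+M^2|\bar w|^2$, this is at most
\[
\big[-2c+M|e|+M^2\tau|e|^2\big]|\bar w|^2+\big[M|e|-\tau\big(\tfrac34-M|e|\big)\big]|e|^2 .
\]
Fix $\kappa=c/(4M^2)$. By \eqref{eq:Theta}, $\tau\ge\mu$ and $M^2\tau|e|^2\le c/2+M^2\mu\,e^\top\Xi e$. For $a$ small enough, the first bracket is therefore negative and the second is at most $-\mu/4$. Maximizing over $d$, we get
\begin{equation}\label{eq:strict}
H_\gamma(x,u,p)\le-c(|x|^2+|u|^2)-\tfrac\mu4|e|^2 .
\end{equation}
This proves (b).

\emph{Step 5: the lower bound.} Decrease $a$ so that $U\ge\lambda V-\eta$ on the ball and $U>0$ on its boundary. Since $U(0)\le0$, the minimum of $U$ over the ball is attained at an interior point $x$. The corresponding $\phi$ has a local minimum there, so $p=0$. As $H_\gamma(x,u,0)\ge0$, inequality \eqref{eq:strict} forces $x=e=0$. Then \eqref{eq:U} shows that the minimum is $0$.
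\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:below}]
Choose $\gamma^2/\gamma_0^2=\lambda_0>\lambda_1>\lambda_2>\dots>1$. For $j\ge1$, apply Lemma \ref{lem:ball} with $\lambda_j$, a ball containing $\{V\le j+1\}$, and
\[
\eta_j<\tfrac14\min\{1,\ \lambda_{j-1}-\lambda_j,\ \lambda_j-\lambda_{j+1}\}.
\]
Add the constant $b_j=\sum_{i=1}^{j-1}i(\lambda_i-\lambda_{i+1})$ to the resulting function, and call the sum $U_j$.

On $\{V\le j+1\}$, the difference $U_j-U_{j+1}$ equals $(\lambda_j-\lambda_{j+1})(V-j)$ up to an error smaller than $\frac14(\lambda_j-\lambda_{j+1})$. It thus has the sign of $V-j$ where $|V-j|\ge\frac14$. Consequently the formulas
\[
\hat V=U_1\ \text{ on }\{V<\tfrac34\},\qquad
\hat V=\min\{U_j,U_{j+1}\}\ \text{ on }\{|V-j|<\tfrac34\},\quad j\ge1,
\]
agree on the overlaps and define a continuous function.

We have $\hat V\ge\max\{0,V-1\}$, so $\hat V$ is proper. Also $\hat V\le\lambda_1V$, because $b_j\le(\lambda_1-\lambda_j)(j-1)$. Property (a) is inherited from $U_1$. Property (b) at $x$ is inherited from a function $U_j$ that realizes $\hat V(x)$.
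\end{proof}

\subsection{Proof of item (i)}\label{sec:suff}

\emph{Step 1: the function $W$.} The lower right block of (C1) gives $\gamma^2\partial_y\psi\ge\psi\ge0$ for $x\in X$. By (C2) and (C3), $\psi(x,\cdot,u)$ vanishes up to $\tilde v$, is strictly increasing once it is positive, and tends to infinity. Hence $W$ is well defined. By the implicit function theorem, it is locally the restriction of a smooth function, and $\partial_xW=-\omega\,\partial_x\psi$.

Since $W(x,u)\le y$ is equivalent to $\psi(x,y,u)\ge1$, the sublevel sets of $W$ are compact. So $\uW$ is continuous and proper, $\cA$ has nonempty values, and the graph of $\cA$ over a compact set is compact. Condition (C2) gives
\begin{equation}\label{eq:thresholds}
W>\tilde v\ \text{ on }X\times\R^m,\qquad\uW<v\ \text{ on }\{V_\ell=v\}.
\end{equation}

Let $u\in\cA(x)$ and $y=\uW(x)$. Then $\psi(x,y,\cdot)\le1$, with equality at $u$, so $\Delta_u\psi(x,y,u)\le0$. Testing (C1) on the vector $(1,d)$ gives
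\[
\partial_x\psi\cdot(f+gd)-\partial_y\psi\,(|h|^2-\gamma^2|d|^2)\ge1\quad\text{for all }d .
\]
Multiplying by $-\omega$, we obtain
\begin{equation}\label{eq:argmin}
H_\gamma(x,u,\partial_xW(x,u))\le-\omega(x,u)\quad\text{for }u\in\cA(x).
\end{equation}
In particular, the continuous function $\Gamma$ is negative on the graph of $\cA$.

\emph{Step 2: dissipation.} Every jump of $\K_\psi$ leads to a pair $(x,q)$ with $x\in C_q$. So, after at most one initial jump, a solution stays among such pairs. Define on them
\[
S(x,\ell)=V_\ell(x),\qquad S(x,q)=W(x,q)\ \text{ for }q\in\R^m .
\]
The sublevel sets of $S$ are compact. A jump out of mode $\ell$ now occurs at $V_\ell=v$, a jump into mode $\ell$ occurs at $V_\ell=\tilde v$, and every other jump minimizes $W(x,\cdot)$. By \eqref{eq:thresholds}, $S$ never increases at a jump.

During flows, $\dot S+|z|^2-\gamma^2|d|^2$ is at most $-c|x|^2$ in mode $\ell$, by \eqref{eq:adm}. In the other modes it is at most $-\omega/2$, by the definition of $C_q$. Therefore
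\begin{equation}\label{eq:diss}
S(x(t),q)+\int_0^t|z|^2\le\beta(x(0))+\gamma^2\int_0^t|d|^2,
\end{equation}
where $\beta(x)=\sup\{S(x,q):q\in Q,\ x\in C_q\}$. This function is locally bounded, because $W\le2\uW$ on the flow sets. On $\{V_\ell<\tilde v\}$ only mode $\ell$ can flow. So $\beta=V_\ell$ there, $\K_\psi$ extends $\varphi_\ell$, and the origin is stable for $d=0$.

\emph{Step 3: completeness and convergence.} On a bounded time interval, \eqref{eq:diss} confines $(x,q)$ to a compact set. Hence $|\dot x|\le M(1+|d|)$ for some $M$, and the path $x$ has finite length. On this compact set there is $\delta>0$ such that $|x-x'|\ge\delta$ in each of the two cases
\[
q\in\cA(x),\ \Gamma(x',q)\ge0;\qquad\qquad V_\ell(x)\le\tilde v,\ V_\ell(x')\ge v .
\]
Thus, between the first and the last of any three consecutive jumps, $x$ travels at least the distance $\delta$. The number of jumps is therefore finite.

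A solution of finite duration thus has a limit $(x,q)$. If $x\in D_q$, it can be continued by a jump. Otherwise $x$ is interior to $C_q$, and it can be continued by a flow. So maximal solutions exist for all $t\ge0$.

If $d\in L^2$, the whole solution stays in a compact set, on which $\omega/2\ge c'|x|^2$ for some $c'>0$. The estimates of Step 2 then give $x\in L^2$. The bound on $\dot x$ makes $x$ uniformly continuous, so $x(t)\to0$.

\emph{Step 4: an Isaacs solution.} Let
\[
V=\begin{cases}
V_\ell&\text{on }\{V_\ell\le\tilde v\},\\
\min\{V_\ell,\uW\}&\text{on }\{\tilde v\le V_\ell\le v\},\\
\uW&\text{on }\{V_\ell\ge v\}.
\end{cases}
\]
By \eqref{eq:thresholds}, $V=V_\ell$ near $\{V_\ell=\tilde v\}$ and $V=\uW$ near $\{V_\ell=v\}$. So $V$ is continuous, proper and positive definite. At each $x$, it is touched from above either by $V_\ell$, with $V_\ell(x)<v$, or by $W(\cdot,u)$, with $u\in\cA(x)$. Any $p\in D^-V(x)$ equals the gradient of this smooth function. Now \eqref{eq:hji} follows from \eqref{eq:adm} and $\varphi_\ell(x)=O(|x|)$ in the first case, and from \eqref{eq:argmin} and compactness in the second. \qed

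\subsection{Proof of item (ii)}

Choose $\gamma_0<\gamma_1<\gamma$ such that there is an Isaacs solution at level $\gamma_0$ and \eqref{eq:brl} still holds at level $\gamma_1$. Let $\hat V$ and $\vartheta$ be given by Proposition \ref{prop:below} at level $\gamma_1$. Choose $v_0>0$ such that (a) holds on $\{V_\ell\le v_0\}$. Put $\nu_1=1$, choose $\nu_2\in(1,\gamma^2/\gamma_1^2]$ with $\nu_2\vartheta<1$, and let $\varepsilon_0=(1-\nu_2\vartheta)/2$.

Fix $v\le v_0$ and $\tilde v\le\varepsilon_0v$. Write $\zeta=(x,y)$ and define
\[
s_i(\zeta)=y-\nu_i\hat V(x)\quad(i=1,2),\qquad
\Omega=\{\zeta:x\in X,\ s_2(\zeta)\ge2\tilde v\}.
\]
The closed set $\Omega$ contains $(x,v)$ whenever $V_\ell(x)=v$. On $\Omega$ we have $y\ge s_1\ge(\nu_2-1)\hat V$, so the sets $\Omega\cap\{s_1\le b\}$ are compact.

\begin{lem}\label{lem:bump}
For each $\zeta_0\in\Omega$ there are a number $\sigma$ and a compact neighbourhood $\mathcal N$ of $\zeta_0$, with $s_1<\sigma$ on $\mathcal N$, that have the following property. For each compact set $\mathcal U\subset\R^m$ there are a nonnegative $\theta\in C_c^\infty$, supported in $\{|\zeta-\zeta_0|<\tilde v\}$, and a subset $\mathcal Z$ of its support, such that:
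\begin{enumerate}
\item $\theta>0$ and $\cL\theta\succ0$ on $\mathcal N\times\mathcal U$;
\item $\cL\theta\succeq0$ outside $\mathcal Z$;
\item $s_1\ge\sigma$ and $s_2\ge s_2(\zeta_0)$ on $\mathcal Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\zeta_0=(x_0,y_0)$, and let $u_0$ and $\phi$ be given by (b) at $x_0$. Put
\[
r_i(\zeta)=y-y_0-\nu_i\big(\phi(x)-\phi(x_0)\big)-|\zeta-\zeta_0|^2 .
\]
By \eqref{eq:scale}, $H_\gamma(x_0,u_0,\nu_i\nabla\phi(x_0))<0$. By a Schur complement, this says that $\cM r_i\succ0$ at $(\zeta_0,u_0)$. So there are $c>0$ and $0<\rho<\tilde v/2$ such that, for $|\zeta-\zeta_0|\le2\rho$ and $i=1,2$,
\begin{gather}
r_i\le1,\qquad\partial_yr_i\ge\tfrac12,\qquad\cM r_i\succeq2cI\ \text{ if }|u-u_0|\le\rho,\label{eq:near}\\
s_i(\zeta)-s_i(\zeta_0)\ge r_i(\zeta)+|\zeta-\zeta_0|^2.\label{eq:gain}
\end{gather}
The last inequality holds because $\phi$ touches $\hat V$ from above.

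Let $\eta=\min\{1,\rho^2/2,c/(2m)\}$ and $\sigma=s_1(\zeta_0)+\rho^2/2$. Let $\mathcal N$ be a closed ball around $\zeta_0$, of radius less than $\rho$, on which $s_1<\sigma$ and $r_1,r_2>-\eta/2$.

Given $\mathcal U$, choose $R\ge1$ with $|u-u_0|\le R/2$ on $\mathcal U$, and put
\[
t_i(\zeta,u)=r_i(\zeta)+\eta\big(1-|u-u_0|^2/R^2\big).
\]
For $k\ge8$ and $|\zeta-\zeta_0|\le2\rho$, let $\theta_0=\exp(-k/t_1-k/t_2)$ where $t_1,t_2>0$, and let $\theta_0=0$ elsewhere. This function is smooth, and all its derivatives vanish at its zeros. It is positive on $\mathcal N\times\mathcal U$. The set $\{\theta_0>0\}$ is bounded and does not depend on $k$.

On this set $0<t_i\le2$. Put
\[
\alpha=k/t_1^2+k/t_2^2\ge k/2,\qquad b=-2\eta(u-u_0)/R^2 .
\]
The chain rule gives $\cM\theta_0=\alpha\theta_0\bar M$, where $\bar M$ is, at each point, a convex combination of $\cM r_1$ and $\cM r_2$. It also gives
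\[
\Delta_u\theta_0=\theta_0\Big[\Big(\alpha^2-\frac{2k}{t_1^3}-\frac{2k}{t_2^3}\Big)|b|^2-\frac{2m\eta}{R^2}\alpha\Big].
\]
Since $4t_i\le k$, we have $2k/t_1^3+2k/t_2^3\le\alpha^2/2$. Hence
\begin{equation}\label{eq:barrier}
\cL\theta_0\succeq\alpha\theta_0\Big[\bar M+\Big(\frac k4|b|^2-c\Big)J-\frac2kI\Big].
\end{equation}
If $|u-u_0|\le\rho$, the bracket is at least $(c-2/k)I$, by \eqref{eq:near}. If $|u-u_0|>\rho$, then $|b|\ge2\eta\rho/R^2$. In that case $\bar M$ is bounded independently of $k$, and its lower right block is at least $\gamma^2I/2$. So we can fix $k$ so large that the bracket is positive definite on all of $\{\theta_0>0\}$.

Let $\theta=\chi(\zeta)\theta_0$, where $\chi\ge0$ is smooth, equals $1$ for $|\zeta-\zeta_0|\le\rho$, and is supported in $|\zeta-\zeta_0|<2\rho$. Let $\mathcal Z$ be the part of the support of $\theta$ where $|\zeta-\zeta_0|\ge\rho$. Items 1 and 2 follow from \eqref{eq:barrier}. On $\mathcal Z$ we have $t_i\ge0$, hence $r_i\ge-\eta$. Then \eqref{eq:gain} gives $s_i\ge s_i(\zeta_0)+\rho^2/2$, which proves item 3.
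\end{proof}

We now assemble the certificate. For each integer $j\ge0$, cover the compact set $\Omega\cap\{j\le s_1\le j+1\}$ by finitely many neighbourhoods from Lemma \ref{lem:bump}, centred in this set. We obtain triples $(\zeta_k,\sigma_k,\mathcal N_k)$, $k\ge1$, such that the sets $\mathcal N_k$ cover $\Omega$. Both $\sigma_k$ and the last coordinate of $\zeta_k$ tend to infinity. Number the triples so that $\sigma_1\le\sigma_2\le\cdots$.

Choose $\theta_k$, $\mathcal Z_k$ and weights $c_k>0$ by induction. Let $\mathcal U_k$ be a closed ball centred at $0$, of radius at least $k$, that contains the $u$-projections of the supports of $\theta_1,\dots,\theta_{k-1}$. Take $\theta_k$ and $\mathcal Z_k$ from the lemma. By item 1 and compactness, there is $c_k$ such that
\begin{equation}\label{eq:weights}
c_k\theta_k>1\quad\text{and}\quad\cL\Big(\sum_{i\le k}c_i\theta_i\Big)\succ0\qquad\text{on }\mathcal N_k\times\mathcal U_k .
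\end{equation}

Let $\psi=\sum_kc_k\theta_k$. On each set $\{y\le b\}$ only finitely many terms are nonzero. So $\psi$ is smooth and $\psi(\cdot,y,\cdot)$ has compact support. Since $y\ge2\tilde v$ on $\Omega$, all terms vanish for $y\le\tilde v$. By \eqref{eq:weights}, $\psi(\zeta,0)>1$ on $\Omega$, so (C2) holds. For $(x,u)\in X\times\R^m$ and $y$ large, $(x,y)$ lies in some $\mathcal N_k$ with $k\ge|u|$. Hence $\psi(x,y,u)>1$, and (C3) holds.

It remains to check (C1) at a point $(\zeta,u)$ with $x\in X$. If this point lies in no $\mathcal Z_k$, then $\cL\theta_k\succeq0$ there for all $k$. Otherwise, let $k$ be the largest index with $(\zeta,u)\in\mathcal Z_k$. By item 3, $\zeta\in\Omega$, so $\zeta\in\mathcal N_j$ for some $j$. Then
\[
\sigma_k\le s_1(\zeta)<\sigma_j,
\]
so $j>k$ and $u\in\mathcal U_j$. By \eqref{eq:weights}, the first $j$ terms together give a positive definite matrix at $(\zeta,u)$. By the choice of $k$, each later term gives a positive semidefinite one. This proves (C1), and with it Theorem \ref{thm:main}. \qed

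\subsection{Proof of Corollary \ref{cor:opt}}

By Theorem \ref{thm:main}, we only have to solve \eqref{eq:brl} when $\gamma>\gamma^*$. For $C^2$ storage functions this is done by linearization \cite{vdS}. In our setting $V$ is only continuous, and we average its Legendre transform instead.

Let $V$ be an Isaacs solution at a level $\gamma_0<\gamma$, with constant $c$ on the unit ball. Put
\[
\hat H(x,u,p)=p\cdot(Ax+Bu)+|C_zx+D_zu|^2+c(|x|^2+|u|^2)+\frac{|E^\top p|^2}{4\gamma_0^2}.
\]
The function $V^*(p)=\max_{|x|\le1}(p\cdot x-V(x))$ is convex and Lipschitz. For almost every $p$ the maximizer is $x(p)=\nabla V^*(p)$. For small $p$ it is interior, so $p\in D^-V(x(p))$.

The input $u$ given by \eqref{eq:hji} at $(x(p),p)$ satisfies $c(|x|^2+|u|^2)\le|p|\,|f(x,u)|$. Hence $|x(p)|+|u|=O(|p|)$, and Taylor's formula gives $\hat H(x(p),u,p)\le M|p|^3$ for a constant $M$. Let $u(p)$ minimize $\hat H(x(p),\cdot,p)$. It is linear in $(x(p),p)$, hence measurable, and
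\begin{equation}\label{eq:cubic}
\hat H(x(p),u(p),p)\le M|p|^3\quad\text{for almost every small }p .
\end{equation}

Let $\cR(Y,Z)$ be the symmetric matrix of the quadratic form $p\mapsto\hat H(Yp,Zp,p)$. Let $\cS$ be the set of symmetric matrices that dominate $\cR(Y,Z)$ for some symmetric $Y\succeq0$ and some $Z$. This set is convex, because $\hat H$ is convex in $(x,u)$. It is bounded below, because $c>0$. We claim that its closure contains $0$.

If not, separation gives a symmetric $\Sigma$ and $\delta>0$ with $\tr(\Sigma R)\ge\delta$ for all $R\in\cS$. Since $\cS$ is stable under adding positive semidefinite matrices, $\Sigma\succeq0$. Since $\cS$ is bounded below, we may add a small multiple of $I$ to $\Sigma$, halve $\delta$, and assume $\Sigma\succ0$.

Let $p$ be uniformly distributed on the ellipsoid $\{\varrho\ge0\}$, where $\varrho(p)=\frac12(r^2-p^\top\Sigma^{-1}p)$ and $r$ is small. Its covariance is $r^2\Sigma/(n+2)$. Let $(Yp,Zp)$ be the $L^2$ projection of $(x(p),u(p))$ onto the linear functions of $p$. Then $Y$ is a positive multiple of
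\[
\int_{\varrho\ge0}\nabla V^*(p)\,(\Sigma^{-1}p)^\top dp=-\int_{\varrho\ge0}\nabla V^*\,\nabla\varrho^\top dp=\int_{\varrho\ge0}\varrho\;d(\nabla^2V^*).
\]
The distributional Hessian of a convex function is a symmetric positive semidefinite measure, so $Y$ is symmetric and $Y\succeq0$. The projection preserves the mean of $p\cdot(Ax+Bu)$. It does not increase the mean of a nonnegative quadratic form in $(x,u)$. Averaging \eqref{eq:cubic} therefore gives
\[
\frac{r^2}{n+2}\,\delta\le\frac{r^2}{n+2}\tr\big(\Sigma\,\cR(Y,Z)\big)=O(r^3).
\]
This is false for small $r$, which proves the claim.

By stabilizability, there are $K_0$ and $Y_0\succ0$ with $p\cdot(A+BK_0)Y_0p<0$ for $p\ne0$. After scaling $Y_0$ down, we have $\cR(Y_0,K_0Y_0)\prec EE^\top/(4\gamma_0^2)$. Let $s=1-\gamma_0^2/\gamma^2$. By the claim, for each $\epsilon>0$ there are $Y\succeq0$ and $Z$ with $\cR(Y,Z)\preceq\epsilon I$. For $\epsilon$ small, convexity shows that
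\[
(Y_1,Z_1)=(1-s)(Y,Z)+s(Y_0,K_0Y_0)
\]
satisfies $Y_1\succ0$ and $\cR(Y_1,Z_1)\prec sEE^\top/(4\gamma_0^2)$. Since $(1-s)/\gamma_0^2=1/\gamma^2$, the matrices $K=Z_1Y_1^{-1}$ and $P=\frac12Y_1^{-1}$ satisfy \eqref{eq:brl}. \qed

\section{Conclusion}\label{sec:concl}

For $C^2$ systems that are affine in the disturbance and have a stabilizable linearization, the strict Isaacs inequality of Definition \ref{def:isaacs} can be replaced by a convex problem with the same threshold. Its solutions give hybrid feedback laws, and any stabilizing linear design that meets the required gain strictly can be retained near the origin. We have not decided feasibility at the threshold itself, bounded the size of finite-dimensional approximations of a certificate, or treated output feedback.

\end{document}
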